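\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Rule Enforcing When Ignorance Is a Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An authority which can prosecute only $k$ offenders per round can still collect many fines if it prosecutes in a public order. Sychrovsky, Desai and Loebl showed this for offenders who forget to pay with a fixed probability. We ask what ordering achieves when each offender chooses that probability and attention is costly. We consider a long queue with no arrivals or partial payments, $w$ rounds, and a cost proportional to the $\gamma$-th power of the rate of remembering, $\gamma>1$.
With a flat fine, the unique equilibrium collects $\Theta(w^{\gamma+1})$, and no flat-fine mechanism achieves a higher order. As $k\to\infty$, ordering is asymptotically optimal among these mechanisms for every $w$ if and only if $\gamma\le2$. If the fine instead rises linearly towards the penalty, the same queue collects $\exp(\Theta(w^{1-1/\gamma}))$. We find the constant in the exponent, and show that no mechanism with fines between the original fine and the penalty improves it.
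\end{abstract}

\section{Introduction}

A city which issues far more traffic fines than it can take to court has little to threaten a typical offender with. Sychrovsky, Desai and Loebl~\cite{SDL} propose to place the offenders in a public queue and to prosecute from its front. The first offenders prefer to pay, their departure exposes the next ones, and an avalanche of payments follows. What limits the avalanche is the \emph{probability of ignorance} $p$, with which an offender forgets to pay in a given round.

In their model $p$ is a constant. An offender who gains almost nothing by paying today is then as reliable as one who faces the court tomorrow. This matters, because an offender deep in the queue has many later chances to pay, and so has little reason to make an effort now.

We therefore ask: \emph{how large is the avalanche if offenders choose their probability of ignorance, and is ordering then the right mechanism?}

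\subsection{Main Contribution}

We answer both questions for the $w$-Fines game of~\cite{SDL}, which has $w$ rounds, $k$ prosecutions per round, a fine $F$, a penalty $Q>F$, and no arrivals or partial payments. We assume that the queue is long and that attention has a power cost with exponent $\gamma>1$ and scale $c$.

First, the equilibrium revenue is $\Theta(w^{\gamma+1})$ for every fixed $k$, so a quadratic cost gives a cubic avalanche. No mechanism with the flat fine $F$ achieves a higher order, even with lotteries, private messages and its best equilibrium (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

Second, the quadratic cost is a sharp threshold. For $\gamma\le2$ and any fixed $w$, ordering collects a $1-o(1)$ fraction of the optimal flat-fine revenue as $k\to\infty$. For $\gamma>2$ and $w\ge2+1/(\gamma-2)$ it does not: the authority gains by keeping some offenders briefly uncertain about their deadline (Theorem~\ref{thm:threshold}).

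Third, late fees change the order of growth. If the fine rises linearly from $F$ towards $Q$, then for fixed $k$ and $w\to\infty$ the queue collects
\[
\exp\Big((1+o(1))\,\gamma\Big(\frac{Q-F}{(\gamma-1)c}\Big)^{1/\gamma}w^{1-1/\gamma}\Big).
\]
No mechanism with fines in $[F,Q]$ has a better constant in the exponent (Theorem~\ref{thm:late}). The schedule requires no knowledge of $c$ or $\gamma$.

\subsection{Related Work}

The closest work is~\cite{SDL}. It solves $w$-Fines for a fixed $p$, and its bound on the critical position gives a revenue at least quadratic in $w$. We borrow its induction over rounds and positions. Priority rules for enforcement were studied earlier by Kleiman and Kilmer~\cite{KK}, and by Chassang, Del Carpio and Kapon~\cite{CDK}, who also consider incomplete information and bounded rationality. Eeckhout, Persico and Todd~\cite{EPT} study lotteries which concentrate enforcement.

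For a single agent who controls the completion rate of a task at a convex cost, Mason and V\"alim\"aki~\cite{MV} show that a reward which declines over time counters procrastination. Our late fee uses the same idea. Deadlines for agents with limited memory are studied in~\cite{ATW}. The role of convexity in deciding whether uncertainty helps a designer is familiar from Bayesian persuasion~\cite{KG}. In other models, effort can be encouraged by delayed disclosure~\cite{ES} or by a random review date~\cite{CKLT}. We are not aware of earlier results on the growth or optimality of an enforcement queue with chosen attention.

\section{Problem Definition}

Informally, the agents stand in a queue. In each round they decide how hard they will try to remember the fine. Those who remember pay and leave, and the first few of the others are prosecuted.

\subsection{Round with Chosen Ignorance}

Fix real numbers $0<F<Q$, $c>0$, $\gamma>1$ and positive integers $k,w$. We write $\Delta=Q-F$. A Round with a fine $f\in[F,Q]$ has three phases.
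\begin{enumerate}
\item Each agent observes his position and privately chooses his probability of ignorance $p\in[0,1]$. He bears the \emph{cost of attention}
\[
C(p)=c\,(1-p^{1/\gamma})^\gamma .
\]
\item Independently of the others, he pays $f$ and leaves with probability $1-p$.
\item The first $k$ remaining agents are prosecuted. They pay $Q$ and leave, and the others keep their order.
\end{enumerate}
Refusing to pay is the choice $p=1$, which is free.

The function $C$ comes from a power cost of the rate of remembering. Let a Round last one unit of time, and let an agent who has not yet paid remember at a rate $\lambda$ of his choice, at the flow cost $c(\lambda/\gamma)^\gamma$. If $y(z)^\gamma$ is the probability that he has not paid by time $z$, then $\lambda=-\gamma y'/y$, and his expected cost is $c\int_0^1|y'|^\gamma$. By Jensen's inequality, its minimum subject to $y(0)=1$ and $y(1)^\gamma=p$ is $C(p)$. The model of~\cite{SDL} corresponds to attention which is free up to a fixed rate and impossible above it.

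\subsection{$w$-Fines and Late Fees}

The game starts with $x_0$ agents and lasts $w$ Rounds, after which the remaining agents leave for free. Each agent minimizes the expected sum of his payment and his costs of attention. An \emph{equilibrium} is a strategy profile in which every choice is optimal after every history. The \emph{revenue} is the expected sum of all payments.

Let $f_t$ be the fine when $t$ Rounds remain, including the current one. The \emph{flat fine} is $f_t=F$, and the \emph{linear late fee} is $f_t=Q-\Delta t/w$. We will see that the equilibrium is unique, and that its revenue is the same for all large $x_0$. We denote this revenue by $R_w$ for the flat fine and by $R_w^{\rm late}$ for the linear late fee.

\subsection{General Mechanisms}

We compare ordering with other ways to use the same capacity.

\begin{definition}[Mechanism]
A \emph{mechanism} has any finite number of agents and lasts $w$ rounds. A round starts with a private message, from a finite set, to each remaining agent. The message includes his current fine in $[F,Q]$. The agents then privately choose their ignorance and pay as in a Round. Finally, at most $k$ of those who have not paid are prosecuted, pay $Q$ and leave. There are no other transfers.

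The authority commits to its rules for messages and prosecutions. They may be random and may depend on all earlier messages, payments and prosecutions. The mechanism is \emph{flat} if every fine equals $F$.
\end{definition}

Let $\OPT_w$ be the supremum of the revenue over all flat mechanisms and all their Nash equilibria. The queue is one such mechanism, so $R_w\le\OPT_w$. In every limit below, the parameters not mentioned are fixed.

\section{Analytic Solution}

We use the Chernoff bound in the following form. If $Z$ is a sum of independent indicators, $0\le m\le\E Z$ and $0<\eta<1$, then
\begin{equation}\label{eq:chernoff}
\Prob[Z\le(1-\eta)m]\le\exp(-\eta^2m/2).
\end{equation}

\subsection{A Single Agent}

Suppose that failing to pay in this Round raises an agent's expected cost by $u$. We call $u$ his \emph{stake}. With $u^+=\max(u,0)$, define
\[
\psi(u)=\min_{0\le p\le1}\big(pu+C(p)\big),\qquad
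\theta(u)=(u^+/c)^{1/(\gamma-1)} .
\]

\begin{lemma}\label{lem:one}
The unique minimizer is $p^*(u)=(1+\theta(u))^{-\gamma}$. We have $\psi(u)=u$ for $u\le0$ and $0<\psi(u)<u$ for $u>0$. Both $\psi(u)$ and $u-\psi(u)$ are nondecreasing. Moreover, with $\theta=\theta(u)$,
\begin{gather}
\theta(\psi(u))=\frac{\theta}{1+\theta},\label{eq:theta}\\
c(\gamma-1)\big(\ln(1+\theta)\big)^\gamma\le u-\psi(u)\le c(\gamma-1)\theta^\gamma.\label{eq:gain}
\end{gather}
\end{lemma}
\begin{proof}
The function $\psi(u)$ is a minimum of nondecreasing functions of $u$, and $u-\psi(u)$ is a maximum of such functions. The remaining claims are immediate for $u\le0$, so let $u>0$.

Put $p=y^\gamma$. The strictly convex function $uy^\gamma+c(1-y)^\gamma$ is minimized at $y=1/(1+\theta)$, with value $c(\theta/(1+\theta))^{\gamma-1}$. This gives $p^*$ and~\eqref{eq:theta}. Next, $\theta_z=\theta/(1+z\theta)$ has derivative $-\theta_z^2$ in $z$, so
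\[
u-\psi(u)=c\big(\theta_0^{\gamma-1}-\theta_1^{\gamma-1}\big)=c(\gamma-1)\int_0^1\theta_z^\gamma\,{\rm d}z .
\]
Now~\eqref{eq:gain} follows from $\theta_z\le\theta$, from $\int_0^1\theta_z\,{\rm d}z=\ln(1+\theta)$, and from Jensen's inequality.
\qed
\end{proof}

For real $\tau\ge0$, let
\[
b=(c/\Delta)^{1/(\gamma-1)},\qquad d(\tau)=c\,(b+\tau)^{1-\gamma},\qquad \varphi_\tau=(1+\tau/b)^\gamma .
\]
Then $\theta(d(\tau))=1/(b+\tau)$, and Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:deadline}
d(0)=\Delta,\qquad \psi(d(\tau))=d(\tau+1),\qquad p^*(d(\tau))=\varphi_\tau/\varphi_{\tau+1}.
\end{equation}

To interpret this, take an agent who faces the flat fine and knows that he will be prosecuted in Round $s$ unless he has paid. His successive stakes are $d(s-1),\dots,d(0)$. He is thus prosecuted with probability $1/\varphi_s$, and his expected payment is $F+\Delta/\varphi_s$. The probability decays only polynomially in $s$, because a distant deadline gets little attention.

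\subsection{Equilibrium}

The \emph{rank} of an agent is the number of agents in front of him. Let a negative rank stand for prosecution. Put $V_t(j)=Q$ for $j<0$ and all $t$, and $V_0(j)=0$ for $j\ge0$. For $t\ge1$ and $j=0,1,\dots$ define
\begin{equation}\label{eq:rec}
\begin{gathered}
D_t(j)=\E V_{t-1}(X_{t,j}-k)-f_t,\\
p_t(j)=p^*(D_t(j)),\qquad V_t(j)=f_t+\psi(D_t(j)),
\end{gathered}
\end{equation}
where $X_{t,j}$ is a sum of independent indicators with means $p_t(0),\dots,p_t(j-1)$.

\begin{proposition}\label{prop:eq}
In the unique equilibrium, an agent of rank $j$ with $t$ Rounds remaining chooses $p_t(j)$, and his expected cost is $V_t(j)\in[0,Q]$. Both $V_t$ and $D_t$ are nonincreasing in $j$. For all large $x_0$, the revenue is
\begin{equation}\label{eq:rev}
wkQ+\sum_{t=1}^w f_t\sum_{j\ge0}\big(1-p_t(j)\big).
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $t$, and for a given $t$ on $j$. The number of agents in front of rank $j$ who do not pay is distributed as $X_{t,j}$. The choice $p$ therefore costs $f_t+pD_t(j)+C(p)$, and Lemma~\ref{lem:one} gives the unique optimum. The bounds and the monotonicity follow by induction, as $X_{t,j}$ increases stochastically with $j$.

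Since $p_t(j)\ge p^*(\Delta)>0$, we have $X_{t,j}\to\infty$ in probability as $j\to\infty$. By induction on $t$, $D_t(j)\to-f_t$ and $V_t(j)\to0$. Hence $p_t(j)=1$ from some rank $r_t$ on. If $x_0\ge\sum_t(r_t+k)$, the Round with $t$ Rounds remaining starts with at least $r_t+k$ agents. This gives~\eqref{eq:rev}.
\qed
\end{proof}

\subsection{Size of the Avalanche}

In the queue an agent's deadline is random, and it depends on the attention of everyone in front of him. We handle this by finding a convex lower bound for his cost, so that Jensen's inequality removes the randomness.

\begin{theorem}[Flat fine]\label{thm:lower}
For every $\gamma>1$ and $k\ge1$,
\[
\liminf_{w\to\infty}\frac{R_w}{w^{\gamma+1}}\ge\frac{kF}{(b+1)^{\gamma+1}-b^{\gamma+1}} .
\]
\end{theorem}
\begin{proof}
Fix $0<\eta<1$. Let $N(\tau)=A\int_0^\tau(b+z)^\gamma\,{\rm d}z$, where $A$ is chosen so that $N(1+\eta)=k$. For real $j,x\ge0$ put
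\[
\tau_j=N^{-1}(j+k),\qquad h(x)=d(N^{-1}(x)).
\]
Since $d$ is convex and decreasing and $N^{-1}$ is concave and increasing, $h$ is convex and decreasing. Also $h(0)=\Delta$ and
\[
|h'(N(\tau))|=c(\gamma-1)(b+\tau)^{-2\gamma}/A.
\]

\emph{A comparison queue.} Let $\hat X_j$ be a sum of $j$ independent indicators with means
\[
\hat p_i=p^*(d(\tau_i-1))=N'(\tau_i-1)/N'(\tau_i),\qquad 0\le i<j.
\]
These means increase with $i$. Bounding their sum by an integral gives
\begin{equation}\label{eq:mean}
\E\hat X_j\le\int_{1+\eta}^{\tau_j}N'(z-1)\,{\rm d}z=N(\tau_j-1)-N(\eta).
\end{equation}
Thus $j-\hat X_j$ has mean at least
\[
v_j=N(\tau_j)-N(\tau_j-1)-k\sim A\tau_j^\gamma\qquad(j\to\infty).
\]
The event $\hat X_j>N(\tau_j-1+\eta)$ means that
\[
j-\hat X_j<N(\tau_j)-N(\tau_j-1+\eta)-k\sim(1-\eta)v_j.
\]
By~\eqref{eq:chernoff}, for large $j$ its probability is at most $\exp(-\eta^2v_j/8)$. As $|h'|$ decays only polynomially, there is $j^*\ge1$ such that
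\begin{equation}\label{eq:tail}
Q\,\Prob[\hat X_j>N(\tau_j-1+\eta)]\le N(\eta)\,|h'(N(\tau_j-1))|\qquad\text{for }j\ge j^*.
\end{equation}

\emph{The induction.} Choose an integer $t^*$ with $t^*k\ge j^*$. Let $M_t=(t+1)k-1$ for $0\le t\le t^*$. For $t>t^*$, define $M_t$ by $N^{-1}(M_t)=N^{-1}(M_{t-1})+1-\eta$. We claim that
\begin{equation}\label{eq:claim}
D_t(j)\ge d(\tau_j-1)\qquad\text{for }t\ge1,\ 0\le j\le M_t-k.
\end{equation}
We again use induction on $t$ and then on $j$. For every integer $x\ge0$,
\[
V_{t-1}(x-k)\ge F+h(x)-Q\cdot\mathbf 1[x>M_{t-1}].
\]
Indeed, for $x<k$ the left side is $Q$. For $k\le x\le M_{t-1}$ the inequality follows from the induction hypothesis and~\eqref{eq:deadline}. For $x>M_{t-1}$ the right side is at most zero.

The hypothesis also gives $p_t(i)\le\hat p_i$ for $i<j$, so $X_{t,j}$ is stochastically smaller than $\hat X_j$. By Jensen's inequality, \eqref{eq:mean} and the convexity of $h$,
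\begin{align*}
D_t(j)&\ge h\big(N(\tau_j-1)-N(\eta)\big)-Q\,\Prob[\hat X_j>M_{t-1}]\\
&\ge d(\tau_j-1)+N(\eta)\,|h'(N(\tau_j-1))|-Q\,\Prob[\hat X_j>M_{t-1}].
\end{align*}
If $j\le M_{t-1}$, the probability is zero. Otherwise $t>t^*$ and $j\ge j^*$. Then $N(\tau_j-1+\eta)\le M_{t-1}$, and~\eqref{eq:tail} applies. This proves~\eqref{eq:claim}.

\emph{The revenue.} Take $j=\lfloor M_t\rfloor-k$. By~\eqref{eq:claim}, the inner sum in~\eqref{eq:rev} is at least $v_j$, which is asymptotic to $A((1-\eta)t)^\gamma$ as $t\to\infty$. Hence
\[
\liminf_{w\to\infty}R_w/w^{\gamma+1}\ge FA(1-\eta)^\gamma/(\gamma+1).
\]
The theorem follows by letting $\eta\to0$.
\qed
\end{proof}

\subsection{Optimality of Ordering}

We now bound the revenue of every mechanism. The next lemma assigns a price $H_s(Q)$ to a prosecution in round $s$. In expectation, no agent pays more than the price of the prosecutions he uses up. Here $s$ counts rounds from the start.

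\begin{lemma}\label{lem:price}
Let $H_0,\dots,H_w$ be nonnegative convex functions on $[0,Q]$ with $H_0(x)\ge x$ and $H_w(0)=0$. Suppose that
\begin{equation}\label{eq:step}
pH_s(x)+C(p)\ge H_{s-1}(x'),\quad\text{where }p=p^*(x-g),\ x'=g+\psi(x-g),
\end{equation}
for all $1\le s\le w$, all $x\in[0,Q]$ and all fines $g$ used by a mechanism. Then its revenue in every Nash equilibrium is at most $k\sum_{s=1}^wH_s(Q)$.
\end{lemma}
\begin{proof}
Fix a Nash equilibrium and an agent. Consider the run of the mechanism in which he never pays and the others follow their strategies. Nobody observes his attention, so the actual play can be coupled to agree with this run until he pays. In this run, let $T\in\{1,\dots,w,\infty\}$ be the round of his prosecution. Let $g_s$ be his fine in round $s$, and $\mathcal F_s$ the information he has received when he chooses in that round.

We define backwards his optimal cost $W_s$ after failing to pay in round $s$. Put $W_s=Q$ on $\{T=s\}$ and $W_w=0$ on $\{T=\infty\}$. On $\{T\ge s\}$ put
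\[
Y_s=\E[W_s\mid\mathcal F_s],\qquad W_{s-1}=g_s+\psi(Y_s-g_s).
\]
All these values lie in $[0,Q]$. By Lemma~\ref{lem:one}, his best response is almost surely $p_s=p^*(Y_s-g_s)>0$, and his expected total cost is $\E W_0$. Let $S_s=p_1\cdots p_s$, with $S_0=1$. In the actual play, he is prosecuted in round $s$ with probability $\pi_s=\E[S_s;T=s]$. His expected cost of attention in that round is $c_s=\E[S_{s-1}C(p_s);T\ge s]$.

Let $I_s=\E[S_sH_s(W_s);T>s]$. Both $S_s$ and $\{T\ge s\}$ are $\mathcal F_s$-measurable. Jensen's inequality and~\eqref{eq:step} thus give
\[
I_s+\pi_sH_s(Q)=\E[S_sH_s(W_s);T\ge s]\ge\E[S_sH_s(Y_s);T\ge s]\ge I_{s-1}-c_s .
\]
Since $I_w=0$ and $I_0\ge\E W_0$, summing over $s$ yields
\[
\sum_s\pi_sH_s(Q)\ge\E W_0-\sum_sc_s.
\]
The right side is the agent's expected payment. Finally, for each $s$ the probabilities $\pi_s$ of all agents sum to at most $k$.
\qed
\end{proof}

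Define
\[
B_w=\sum_{s=1}^w(F\varphi_s+\Delta).
\]
This would be the revenue per unit of capacity if $\varphi_s$ agents could be given the sure deadline $s$, for each $s$. On average, one of them would miss it.

\begin{theorem}[All flat mechanisms]\label{thm:upper}
For every $\gamma>1$ we have $\OPT_w\le wkQ\varphi_w$. If $\gamma\le2$, then $\OPT_w\le kB_w$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:price} with $g=F$. Write $u=x-F$, $\theta=\theta(u)$ and $\theta'=\theta(x'-F)=\theta/(1+\theta)$. Recall that $p=(1+\theta)^{-\gamma}$.

If $\gamma\le2$, the function $\theta(\cdot)$ is convex, and hence so is
\[
H_s(x)=F(1+s\theta)^\gamma+u.
\]
We have $H_s(x)\ge H_0(x)=x$ and $H_w(0)=0$. Moreover,
\[
p(1+s\theta)^\gamma=(1+(s-1)\theta')^\gamma,\qquad pu+C(p)=x'-F,
\]
so~\eqref{eq:step} holds with equality. As $H_s(Q)=F\varphi_s+\Delta$, the second bound follows.

For any $\gamma>1$, the function $\theta(\cdot)^\gamma$ is convex, and hence so is
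\[
H_s(x)=\max\big\{L_sx,\ Q(b+w)^\gamma\theta^\gamma\big\},\qquad L_s=\Big(\frac{b+w}{b+w-s}\Big)^\gamma .
\]
Here $H_0(x)\ge x$, $H_w(0)=0$ and $H_s(Q)=Q\varphi_w$. Since $p\theta^\gamma=(\theta')^\gamma$, the second term of $H_{s-1}(x')$ is at most $pH_s(x)$. For the first term there are two cases.
\begin{enumerate}
\item If $\theta\le1/(b+w-s)$, then $pL_s\ge L_{s-1}$. As $x'\le x$, we get $L_{s-1}x'\le pL_sx$.
\item Otherwise $\theta'>1/(b+w-s+1)$, so $L_{s-1}x'\le L_{s-1}Q\le Q(b+w)^\gamma(\theta')^\gamma$.
\end{enumerate}
In both cases~\eqref{eq:step} holds, which gives the first bound.
\qed
\end{proof}

\begin{corollary}
For every $\gamma>1$ and $k\ge1$, both $R_w$ and $\OPT_w$ are $\Theta(w^{\gamma+1})$. If $\gamma\le2$, then
\[
\liminf_{w\to\infty}\frac{R_w}{\OPT_w}\ge\Big(\frac b{b+1}\Big)^\gamma.
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, using $B_w\sim Fw^{\gamma+1}/((\gamma+1)b^\gamma)$ and $(b+1)^{\gamma+1}-b^{\gamma+1}\le(\gamma+1)(b+1)^\gamma$.
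\qed
\end{proof}

The last ratio is close to one when $b$ is large, that is, when attention within a single Round is expensive. For $\gamma\le2$ and a long horizon, ordering is then nearly optimal even with $k=1$. When the capacity is large, we can say exactly for which costs it is optimal.

\begin{theorem}[Quadratic threshold]\label{thm:threshold}
Fix $w$ and let $k\to\infty$. Then $R_w/k\to B_w$ for every $\gamma>1$. Moreover,
\begin{enumerate}
\item if $\gamma\le2$, then $R_w/\OPT_w\to1$;
\item if $\gamma>2$ and $w\ge2+1/(\gamma-2)$, then $\limsup R_w/\OPT_w<1$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app}. A large queue in effect tells almost every agent his deadline at the start. Whether the authority gains by delaying this news depends on the curvature of $1/p^*$, which is convex exactly when $\gamma\le2$.

\subsection{Late Fees}

Under a flat fine, only the risk of prosecution makes an agent hurry. A rising fine gives him a stake in every Round without using any capacity.

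\begin{theorem}[Late fees]\label{thm:late}
Let $\gamma>1$, $k\ge1$ and $\zeta=\big(\Delta/((\gamma-1)cw)\big)^{1/\gamma}$.
\begin{enumerate}
\item In every Nash equilibrium of every mechanism with fines in $[F,Q]$, the revenue is at most $wkQ\exp(\gamma w\zeta)$.
\item The queue with the linear late fee satisfies $\ln R_w^{\rm late}\sim\gamma w\zeta$ as $w\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} We apply Lemma~\ref{lem:price} to
\[
H_s(x)=x\exp\big(\beta(x-F)^++(\gamma-1)\zeta s\big),\qquad \beta=\frac1{c(\gamma-1)\zeta^{\gamma-1}} .
\]
It is convex, being a product of nonnegative, nondecreasing convex functions. Also $H_0(x)\ge x$ and $H_w(0)=0$.

If $x\le g$, then $p=1$ and $x'=x$, so~\eqref{eq:step} holds. If $x>g$, then $F\le x'\le x$. Put $z=\ln(1+\theta(x-g))$. By~\eqref{eq:gain} and Young's inequality,
\[
\beta(x-x')+(\gamma-1)\zeta\ge z^\gamma/\zeta^{\gamma-1}+(\gamma-1)\zeta\ge\gamma z=\ln(1/p),
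\]
which again gives~\eqref{eq:step}. Since $\beta\Delta=w\zeta$, we have $H_s(Q)\le Q\exp(\gamma w\zeta)$.

\emph{Part 2.} As $\ln w=o(w\zeta)$, Part 1 gives the upper bound. For the lower bound, fix $0<\eta<1$, let $w$ be large, and put
\begin{gather*}
u=c\big((1-\eta)\zeta\big)^{\gamma-1},\qquad q=1-p^*(u)\sim(1-\eta)\gamma\zeta,\\
\delta_t=\min\{u,\ \eta\Delta t/(2w)\},\qquad L=\lceil\eta w\rceil.
\end{gather*}
Since $u\to0$, we have $\delta_t=u$ for $t\ge L$. By~\eqref{eq:gain}, $u-\psi(u)\le(1-\eta)\Delta/w$. Let $m_t=tk$ for $t\le L$, and $m_t=(1+(1-\eta)q)\,m_{t-1}$ for $t>L$. We show by induction on $t$ and then on $j$ that
\begin{equation}\label{eq:lateclaim}
D_t(j)\ge\delta_t\qquad\text{for }1\le t\le w,\ 0\le j<m_t .
\end{equation}

Put $f_0=Q$. We have $f_{t-1}+\psi(\delta_{t-1})\le Q$. Hence for all $i<m_{t-1}$, including negative $i$, the hypothesis and Lemma~\ref{lem:one} give
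\[
V_{t-1}(i)\ge f_{t-1}+\psi(\delta_{t-1})\ge f_t+\delta_{t-1}+\eta\Delta/w .
\]
Since $V_{t-1}\ge0$ everywhere,
\[
D_t(j)\ge\delta_{t-1}+\eta\Delta/w-Q\,\Prob[X_{t,j}-k\ge m_{t-1}].
\]
If $t\le L$ or $j<m_{t-1}$, the probability is zero. Otherwise $j\ge m_{t-1}\ge\eta w$, and by the hypothesis each of the $j$ agents in front pays with probability at least $q$. The event requires that fewer than $m_t-m_{t-1}\le(1-\eta)qj$ of them pay. By~\eqref{eq:chernoff}, its probability is at most $\exp(-\eta^3qw/2)$. This is below $\eta\Delta/(2wQ)$ for large $w$, because $qw=\Theta(w^{1-1/\gamma})$. This proves~\eqref{eq:lateclaim}.

The first Round alone thus yields at least $Fqm_w$. As $\ln(1/q)=O(\ln w)$,
\[
\ln R_w^{\rm late}\ge(w-L)\ln\big(1+(1-\eta)q\big)-O(\ln w)=\big((1-\eta)^3-o(1)\big)\gamma w\zeta .
\]
Letting $\eta\to0$ finishes the proof.
\qed
\end{proof}

The lower bound counts only payments made in the first Round, when the fine is still $F$. The gain therefore comes from the number of agents who pay. For the quadratic cost, the late fee raises the revenue from $\Theta(w^3)$ to $\exp\big((2+o(1))\sqrt{(Q-F)w/c}\,\big)$.

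\section{Conclusion}

We studied $w$-Fines with agents who choose their ignorance at a power cost. With a flat fine the avalanche is polynomial, and ordering attains the best possible order $w^{\gamma+1}$. For large capacity, it is asymptotically optimal at every horizon exactly when $\gamma\le2$. A linear late fee makes the avalanche superpolynomial, with the best exponent possible for fines in $[F,Q]$.

\medskip
\emph{Future work:} For a flat fine we have not determined the leading constant of $R_w$ at fixed $k$, nor an optimal mechanism for $\gamma>2$. Our results also do not cover the arrivals and partial payments of the full Queue game of~\cite{SDL}, or agents whose costs of attention differ.

\appendix

\section{Proof of Theorem~\ref{thm:threshold}}\label{app}

We first compute the revenue of a large queue, and then construct a better mechanism for $\gamma>2$.

\begin{lemma}\label{lem:fluid}
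For fixed $w$, we have $R_w/k\to B_w$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Let $n_{-1}=0$ and $n_s=\varphi_0+\dots+\varphi_s$. We show by induction on $t$ that
\begin{equation}\label{eq:fluid}
V_t(\lfloor xk\rfloor-k)\to
\begin{cases}
F+d(s)&\text{if }n_{s-1}<x<n_s,\ 0\le s\le t,\\
0&\text{if }x>n_t.
\end{cases}
\end{equation}
As $n_0=1$, the case $t=0$ and the case $s=0$ hold by definition.

Let $t\ge1$. The functions $\mu_k(x)=\int_0^xp_t(\lfloor yk\rfloor)\,{\rm d}y$ have slopes in $[p^*(\Delta),1]$. Every subsequence therefore has a further subsequence converging locally uniformly to some $\mu$ with slopes in the same interval. Along it, $X_{t,\lfloor xk\rfloor}/k\to\mu(x)$ in probability, by Chebyshev's inequality. Since $V_{t-1}$ is monotone and bounded, the hypothesis gives
\[
D_t(\lfloor xk\rfloor)\to
\begin{cases}
d(s-1)&\text{if }n_{s-2}<\mu(x)<n_{s-1},\ 1\le s\le t,\\
-F&\text{if }\mu(x)>n_{t-1}.
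\end{cases}
\]
By dominated convergence and~\eqref{eq:deadline}, $\mu$ has slope $\varphi_{s-1}/\varphi_s$ on the interval which it maps onto $(n_{s-2},n_{s-1})$. That interval has length $\varphi_s$, so it is $(n_{s-1}-1,n_s-1)$. Beyond $n_t-1$ the slope is one. Thus $\mu$ does not depend on the subsequence, and~\eqref{eq:fluid} follows from~\eqref{eq:deadline} and~\eqref{eq:rec}.

Now fix $x>n_t-1$. For large $k$, monotonicity gives $p_t(j)=1$ for all $j\ge\lfloor xk\rfloor$. Hence
\[
\frac1k\sum_{j\ge0}\big(1-p_t(j)\big)\to x-\mu(x)=n_t-1-n_{t-1}=\varphi_t-1 .
\]
Substituting into~\eqref{eq:rev} proves the lemma.
\qed
\end{proof}

\begin{lemma}\label{lem:suspense}
If $\gamma>2$ and $w\ge2+1/(\gamma-2)$, then $\liminf_{k\to\infty}\OPT_w/k>B_w$.
\end{lemma}
\begin{proof}
Note that $w\ge3$. We use two kinds of agents. An \emph{informed} agent is told his deadline $s$ at the start. An \emph{uninformed} agent has the deadline $w-1$ or $w$, chosen by his own fair coin, and is told which at the start of round 2.

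\emph{Certain prosecution.} Suppose first that every agent who misses his deadline is prosecuted in that round. We call the resulting quantities \emph{nominal}. An uninformed agent has the stake $\bar u=(d(w-2)+d(w-1))/2$ in round 1. He is prosecuted in round $s\in\{w-1,w\}$ with probability $\rho_s=p^*(\bar u)/(2\varphi_{s-1})$. Put $\rho_s=0$ for the other rounds. By~\eqref{eq:deadline},
\[
\sum_s\varphi_s\rho_s=\frac{p^*(\bar u)}2\Big(\frac1{p^*(d(w-2))}+\frac1{p^*(d(w-1))}\Big).
\]
For $u>0$ and $\theta=\theta(u)$, the derivative of $1/p^*(u)$ in $u$ is
\[
\frac{\gamma}{c(\gamma-1)}(1+\theta)^{\gamma-1}\theta^{2-\gamma},
\]
which strictly decreases for $0<\theta<\gamma-2$. As $\theta(d(w-2))=1/(b+w-2)<\gamma-2$, the function $1/p^*$ is strictly concave on $[d(w-1),d(w-2)]$. Therefore $\sum_s\varphi_s\rho_s<1$.

Fix $0<\eta<1$. Take $\lfloor(1-\eta)k\rfloor$ uninformed agents, and for each $s$ take $\lfloor(1-\eta)k\varphi_s(1-\rho_s)\rfloor$ informed agents with the deadline $s$. Nominally, at most $(1-\eta)k$ agents miss each deadline in expectation. The nominal revenue is $(1-\eta)kB'-O(1)$, where
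\begin{align*}
B'&=F+\Delta\sum_s\rho_s+\sum_s(1-\rho_s)(F\varphi_s+\Delta)\\
&=B_w+F\Big(1-\sum_s\varphi_s\rho_s\Big)>B_w .
\end{align*}

\emph{Limited capacity.} Fix an order of the agents. In round $s$, prosecute the first $k$ agents who miss the deadline $s$, or all of them if there are fewer. The others who miss it are never prosecuted. Agents are told nothing about each other's payments or coins.

An agent's problem depends on the others only through the probabilities $\epsilon_s$ that at least $k$ earlier agents miss the deadline $s$. Choosing best responses one by one in the order thus gives a Nash equilibrium. In it, different agents miss a given deadline independently.

By Lemma~\ref{lem:one}, an agent's choices are continuous in the $\epsilon_s$. So there is $\epsilon>0$, independent of $k$, with the following property. If all $\epsilon_s\le\epsilon$, then his probability of missing each deadline is at most $1+\eta$ times the nominal one, and his expected payment is at least $1-\eta$ times the nominal one.

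Let $k\ge1/(\eta^4\epsilon)$. We show by induction along the order that every agent has all $\epsilon_s\le\epsilon$. If this holds for the earlier agents, the number of them who miss the deadline $s$ has mean and variance at most $(1-\eta^2)k$. Chebyshev's inequality then gives $\epsilon_s\le1/(\eta^4k)\le\epsilon$.

Consequently $\liminf\OPT_w/k\ge(1-\eta)^2B'$, which exceeds $B_w$ for small $\eta$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
The limit is Lemma~\ref{lem:fluid}. For $\gamma\le2$, Theorem~\ref{thm:upper} gives $R_w\le\OPT_w\le kB_w$, which proves the first part. The second part follows from Lemmas~\ref{lem:fluid} and~\ref{lem:suspense}.
\qed
\end{proof}

\end{document}
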